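# The Round Complexity of Client-level Momentum under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCM adds a global momentum vector to every local step of FedAvg, in order to protect stateless clients against heterogeneity. We ask how fast it converges, under the best tuning, when the client losses share a minimizer but otherwise differ arbitrarily. For condition number $\kappa$, $S$ sampled clients and any fixed number $K\ge2$ of local steps, the answer is $\Theta(\kappa^{3/5}+\kappa/S)$ rounds per digit of accuracy. This rate is attained when the server applies $(K-1)/(2K)$ times the averaged update. Plain model averaging needs $\Theta(\kappa^{2/3}+\kappa/S)$ rounds, and large server steps need $\Omega(\kappa)$. No number of local steps recovers the Nesterov rate $\sqrt\kappa$. The upper bounds extend to stochastic gradients and to clients with different minimizers, with no assumption of bounded gradients or bounded heterogeneity.

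## 1 Introduction

In federated learning, a server trains one model on the data of many clients, and communication rounds are the main cost. FedAvg [McMahan et al., 2017] saves rounds by letting each sampled client take several gradient steps. FedCM [Xu et al., 2021] mixes the previous server direction into each of these steps. Its clients keep no state and upload one vector per round.

The existing analyses leave two aspects of FedCM unresolved.

**Speed.** The bound of Xu et al. assumes bounded gradients and decays only as $1/T$ on strongly convex problems, even without noise. Cheng et al. [2024] obtain the nonconvex rate of minibatch SGD. Neither bound shows that the momentum term improves on gradient descent.

**Client Heterogeneity.** Cheng et al. remove the bounded heterogeneity assumption under full participation, with no loss in their rate. This suggests that heterogeneity costs FedCM nothing.

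A clean test of this suggestion is the *interpolation* regime, where one model minimizes every client loss, as happens with over-parameterized models. There the true minimizer is a fixed point of FedCM, so client drift causes no bias. We ask:

> When the clients agree on the solution and on nothing else, how many rounds does optimally tuned FedCM need?

The answer lies strictly between the rates of gradient descent and of Nesterov's method.

**Contributions.**

1. We prove that FedCM converges in $O((\kappa^{3/5}+\kappa/S)\log(1/\epsilon))$ rounds under interpolation, for all $K\ge2$. The same theorem covers gradient noise and arbitrary heterogeneity, which enters only through the client gradients at the optimum.
2. We prove a matching lower bound for every fixed $K\ge2$, over all tunings with a stable local step. Hence larger cohorts give a linear speedup up to $S\asymp\kappa^{2/5}$ and none beyond it.
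3. We show that the server step changes the exponent: it is $2/3$ for model averaging and at least $1$ for large server steps. We also prove a lower bound $\Omega(\kappa^{8/15})$ that holds uniformly in $K$ and $S$.

## 2 Related works

The closest analyses of FedCM are those of Xu et al. [2021] and of Cheng et al. [2024], who call it FedAvg-M. Zaccone et al. [2025] show that momentum does not remove the effect of heterogeneity under cyclic participation. Our $\kappa^{3/5}$ obstruction appears with full participation and a common minimizer. Measuring heterogeneity only at the optimum follows the analyses of local SGD by Khaled et al. [2020] and Koloskova et al. [2020].

Other algorithms do attain $\sqrt\kappa$. FedAc [Yuan and Ma, 2020] does so for identically distributed clients. Accelerated minibatch SGD, which takes no local steps, has complexity $\sqrt\kappa+\kappa/S$ under interpolation [Woodworth and Srebro, 2021]. Novoselov et al. [2026] study minimax rates under interpolation with intermittent communication. Our results determine the complexity of FedCM itself.

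We build on the theory of the heavy-ball method. Lessard et al. [2016] found a cycle, and they certify rates by inequalities between consecutive query points, as our upper bound does. Goujaud et al. [2025] ruled out acceleration by combining quadratics with cycles on the roots of unity. We borrow this strategy and the shape of their cycles.

Pasechnyuk-Vilensky and Takáč [2026] show that, for a single loss, momentum accelerates when the gradient is evaluated more than half a step ahead. They also obtain worst-case trajectories from zero momentum by adding one coordinate, as we do. Our lower bound shows that heterogeneity defeats FedCM's look-ahead, however far it reaches.

## 3 Preliminaries

### 3.1 Notations and Problem Formulation

Let $[n]=\{0,\dots,n-1\}$. We minimize $f=\frac1N\sum_{i\in[N]}f_i$, with minimizer $x^*$ and minimum $f^*$. Each round samples a set $\mathcal S$ of $S$ clients uniformly without replacement. Put
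$$q=\frac{N-S}{S(N-1)}\le\frac1S\quad(q=0\text{ if }S=N),\qquad \sigma_*^2=\frac1N\sum_i\|\nabla f_i(x^*)\|^2 .$$
Interpolation means $\sigma_*=0$. The symbols $O,\lesssim,\asymp$ hide absolute constants unless they carry the subscript $K$.

### 3.2 FedCM Algorithm

The hyperparameters are $\alpha\in(0,1]$ and $\eta_l,\eta_g>0$. Starting from $x_0$ and $\Delta_0=0$, round $t$ proceeds as follows.

1. Each client $i\in\mathcal S$ sets $x_{i,0}=x_t$. For $k\in[K]$ it computes an estimate $g_{i,k}$ of $\nabla f_i(x_{i,k})$ and sets $x_{i,k+1}=x_{i,k}-\eta_l(\alpha g_{i,k}+(1-\alpha)\Delta_t)$.
2. The server sets $\Delta_{t+1}=-\frac1{\eta_lKS}\sum_{i\in\mathcal S}(x_{i,K}-x_t)$ and $x_{t+1}=x_t-\eta_g\Delta_{t+1}$.

We use the rescaled quantities
$$\beta=1-\alpha,\quad \gamma=K\alpha\eta_l,\quad s=\frac{\eta_g}{K\eta_l},\quad m=-K\eta_l\Delta_t,\quad p=\beta m,\quad \tau_k=\frac kK,\quad \bar\tau=\frac{K-1}{2K}.$$
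Writing $x=x_t$ and marking the next round by $+$, the algorithm becomes
$$x_{i,k+1}=x_{i,k}+\frac{p-\gamma g_{i,k}}K,\qquad m^+=p-\frac{\gamma}{KS}\sum_{i\in\mathcal S,\,k}g_{i,k},\qquad x^+=x+sm^+. \tag{1}$$
The choice $s=1$ is model averaging, which Xu et al. use in their experiments.

## 4 Convergence analysis

**Assumption 1 (Convexity).** Every $f_i$ is convex, and $f$ is $\mu$-strongly convex with $\mu>0$.

**Assumption 2 (Smoothness).** Every $f_i$ is $L$-smooth. We write $\kappa=L/\mu$.

**Assumption 3 (Stochastic gradients).** Given the past, each $g_{i,k}$ is unbiased and has variance at most $\sigma_l^2$. The clients' noises are independent of each other and of the sampling.

Assumption 1 asks for strong convexity of the average only. Under interpolation, a client with a strongly convex loss could solve the problem alone.

**Theorem 1 (Upper bounds).** *Let Assumptions 1–3 hold, $K\ge2$ and $\eta_l=\alpha/(K\mu)$. There are absolute constants $c,C>0$ such that, under either of the tunings*

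1. ***Damped server step:*** *$\eta_g=(K-1)\eta_l/2$ and $\alpha\le c/(\kappa^{3/5}+q\kappa)$,*
2. ***Model averaging:*** *$\eta_g=K\eta_l$ and $\alpha\le c/(K^{1/3}\kappa^{2/3}+q\kappa)$,*

*the last iterate satisfies*
$$\mathbb Ef(x_T)-f^*\le40e^{-\alpha T/64}\big(f(x_0)-f^*\big)+C\,\frac{\alpha\Sigma^2+\alpha^4\kappa^2\Gamma^2}{\mu},$$
*where $\Sigma^2=q\sigma_*^2+\sigma_l^2/(KS)$ and $\Gamma^2=\sigma_*^2+\sigma_l^2/K$.*

With the first tuning and a suitable $\alpha$, accuracy $\epsilon$ is reached, up to a logarithmic factor, in
$$\kappa^{3/5}+q\kappa+\frac{\Sigma^2}{\mu\epsilon}+\sqrt\kappa\Big(\frac{\Gamma^2}{\mu\epsilon}\Big)^{1/4}$$
rounds.

For the lower bounds, fix $\mu,L,K,S$ and a tuning, and define
$$\rho=\sup\ \limsup_{t\to\infty}\big(\mathbb E\|x_t-x^*\|^2\big)^{1/(2t)} .$$
The supremum is over $N\ge S$, the dimension, $x_0$, and all *interpolating* problems that satisfy Assumptions 1 and 2. Gradients are exact and $\Delta_0=0$. Let $\mathcal T=1/(1-\rho)$ if $\rho<1$, and $\mathcal T=\infty$ otherwise. Thus $\mathcal T$ measures the worst-case number of rounds per digit of accuracy.

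**Theorem 2 (Lower bounds).** *Let $K\ge2$ and $S\geq 1$. Consider any tuning with $\alpha\eta_l\le2/L$, the stable range of the local gradient step.*

1. ***Every tuning:*** *$\mathcal T\gtrsim_K\kappa^{3/5}$ and $\mathcal T\gtrsim\kappa/S$.*
2. ***Model averaging:*** *if $\eta_g=K\eta_l$, then $\mathcal T\gtrsim_K\kappa^{2/3}$.*
3. ***Large server step:*** *if $\eta_g\ge4K\eta_l$, then $\mathcal T\gtrsim\kappa$.*
4. ***Uniformly in $K$ and $S$:*** *every tuning has $\mathcal T\gtrsim\kappa^{8/15}$.*

Both theorems are proved in Appendix A. Together they answer our question.

**Corollary 3.** *For fixed $K\ge2$, the infimum of $\mathcal T$ over these tunings is $\Theta_K(\kappa^{3/5}+\kappa/S)$. Under model averaging it is $\Theta_K(\kappa^{2/3}+\kappa/S)$.*

The exponent $3/5$ has the following informal explanation. The momentum term places the $k$-th local iterate about $\tau_k/s$ server steps ahead of $x_t$. For $s=\bar\tau$ the mean look-ahead is one step, as in Nesterov's method. The earliest local gradients, however, have almost no look-ahead.

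Heterogeneous clients can push their iterates in transverse directions that cancel at the server. This carries the later iterates to regions where the restoring force is weak, so the early gradients dominate and FedCM behaves like the heavy-ball method.

A common minimizer limits this effect. With $\ell=\gamma L$, it adds at most a fraction of order $\ell^3$ to the energy per round, while friction removes a fraction of order $\alpha$. The rate is at best $\sqrt{\ell/\kappa}$, attained at $\alpha\asymp\sqrt{\ell/\kappa}$. Setting $\alpha\asymp\ell^3$ gives $\alpha\asymp\kappa^{-3/5}$.

The results also support the preference of Xu et al. for client-level momentum. Heavy-ball momentum applied only at the server [Hsu et al., 2019] has $\mathcal T\gtrsim\kappa$ for every server step (Remark 8).

## 5 Conclusion

For a fixed number of local steps, the round complexity of FedCM on interpolating problems is $\Theta(\kappa^{3/5}+\kappa/S)$. With large cohorts, client-level momentum is polynomially faster than server-side heavy-ball momentum, but heterogeneity keeps it polynomially slower than Nesterov's method. When $K$ may grow with $\kappa$, we only locate the best exponent in $[8/15,3/5]$. Our lower bounds concern constant hyperparameters, and we do not claim that the noise terms in Theorem 1 are tight.

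## A Proofs

Throughout, $x^*=0$, $\ell=\gamma L$ and $\nu=\gamma\mu$.

### A.1 Preliminary lemmas

A convex $\ell$-smooth function $F$ satisfies [Nesterov, 2004, Theorem 2.1.5]
$$F(y')-F(y)\le\langle\nabla F(y'),y'-y\rangle-\tfrac1{2\ell}\|\nabla F(y')-\nabla F(y)\|^2. \tag{2}$$
Consequently $\nabla F$ is $1/\ell$-cocoercive and $\|\nabla F\|^2\le2\ell(F-\min F)$. Also, $I-\nabla F/K$ is nonexpansive when $\ell\le2K$.

In A.1 and A.2 we use the tunings of Theorem 1. Then $\nu=\alpha^2$, $\ell=\alpha^2\kappa\le c^2$, $\alpha\le\sqrt\ell$ and $s\in[1/4,1]$. We take $c$ as small as needed.

Define the centered losses
$$F_i(y)=\gamma\big(f_i(y)-f_i(0)-\langle\nabla f_i(0),y\rangle\big).$$
They are convex, $\ell$-smooth and minimized at $0$, and their average is $F=\gamma(f-f^*)$.

Given a state $(x,m)$, the *reference round* runs all clients on these losses with exact gradients:
$$y_{i,k}=x+\tau_kp-\frac1K\sum_{j<k}u_{i,j},\qquad u_{i,k}=\nabla F_i(y_{i,k}).$$
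Let $\bar u_i$ be the average of $u_{i,k}$ over $k$, and let $\bar u$ be the average over $(i,k)$. Define $e$ by writing the true update as
$$m^+=p-\bar u+e.$$

Inner products and norms of arrays indexed by $(i,k)$ are averages over $(i,k)$. A vector is identified with a constant array. Put
$$H=F(x)+\|m\|^2,\qquad u^\circ_{i,k}=\nabla F_i(x),\qquad V=\operatorname{avg}_{i,k}F_i(y_{i,k}).$$
We have $\|u^\circ\|^2\le2\ell H$, $\|y-x\|\le\|m\|+\|u\|$ and $\|u-u^\circ\|\le\ell\|y-x\|$. Therefore
$$\|u\|\lesssim\sqrt{\ell H},\quad \|y-x\|\lesssim\sqrt H,\quad \|u-u^\circ\|\lesssim\ell\sqrt H,\quad |V-F(x)|\lesssim\sqrt\ell\,H. \tag{3}$$

**Lemma 4.** *Conditionally on $(x,m)$,*
$$\|\mathbb Ee\|\lesssim\ell\gamma\Gamma,\qquad \mathbb E\|e\|^2\lesssim q\ell H+\gamma^2\Sigma^2+\ell^2\gamma^2\Gamma^2.$$

*Proof.* Let all clients run the true round, with only the sampled ones reporting. Write $\gamma g_{i,k}=\nabla F_i(x_{i,k})+b_i+\xi_{i,k}$, where $b_i=\gamma\nabla f_i(0)$ and $\xi_{i,k}$ is the noise.

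By nonexpansiveness, $d_k=(\mathbb E\|x_{i,k}-y_{i,k}\|^2)^{1/2}$ satisfies
$$d_{k+1}^2\le(d_k+\|b_i\|/K)^2+\gamma^2\sigma_l^2/K^2.$$
Induction gives $d_k\le(k\|b_i\|+\sqrt k\,\gamma\sigma_l)/K$. Now
$$e=\Big[\bar u-\frac1S\sum_{i\in\mathcal S}(\bar u_i+b_i)\Big]-\frac1{KS}\sum_{i\in\mathcal S,k}\xi_{i,k}-\frac1{KS}\sum_{i\in\mathcal S,k}\big(\nabla F_i(x_{i,k})-u_{i,k}\big).$$
The first two terms have mean zero, since $\sum_ib_i=0$. Their second moments are $O(q(\ell H+\gamma^2\sigma_*^2))$ and at most $\gamma^2\sigma_l^2/(KS)$, respectively. The third term has second moment $O(\ell^2\gamma^2\Gamma^2)$ by the bound on $d_k$. ∎

### A.2 Proof of Theorem 1

Let $\theta=\ell^3$ for the first tuning and $\theta=K\ell^2$ for the second. Put
$$\mathcal E=(\theta+\alpha\sqrt\ell)H+\|e\|^2 .$$

**Lemma 5.** *There are functions $E$ and $\phi$ of the state, with $E=F(x)+\frac s2\|m\|^2+O(\sqrt\ell H)$ and $\|\phi\|\lesssim\sqrt H$, such that for every $e$*
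$$E^+-E\le-\tfrac{s\alpha}2\|m\|^2+\langle\phi,e\rangle+O(\mathcal E).$$

*Proof.* Expanding the square and using $\beta^2\le1-\alpha$,
$$\tfrac12\|m^+\|^2-\tfrac12\|m\|^2\le-\tfrac\alpha2\|m\|^2-\langle\bar u,p\rangle+\tfrac12\|\bar u\|^2+\langle p-\bar u,e\rangle+\tfrac12\|e\|^2. \tag{4}$$

**Damped server step ($s=\bar\tau$).** Let $(\mathsf Cu)_{i,k}=\frac1K\sum_{j<k}u_{i,j}$ and $(\Pi u)_{i,k}=\bar u_i$. Both operators have norm at most $1$. Put
$$\delta=u^+-u,\qquad W=\|u-u^\circ\|\ge\|u-\Pi u\|,\qquad r=\|\bar u\|+\|e\|+\alpha\|m\|.$$
Then $p^+-p=e-\bar u-\alpha m^+=O(r)$ and $r^2\lesssim\|\bar u\|^2+\mathcal E$.

Apply (2) to $y_{i,k}$ and $y^+_{i,k}$, and average. Since $y^+-y=sm^++\tau(p^+-p)-\mathsf C\delta$ and the mean of $\tau_k$ is $s$,
$$V^+-V\le s\langle\bar u^+,m^+\rangle+s\langle\bar u,p^+-p\rangle-\langle u^+,\mathsf C\delta\rangle-\frac{\|\delta\|^2}{2\ell}+O\big((W+\|\delta\|)r\big). \tag{5}$$

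The third term nearly telescopes. Let $R(u)=\langle\Pi u,\mathsf Cu\rangle-\frac s2\|\Pi u\|^2$. Because $\langle\Pi\delta,\mathsf C\Pi u\rangle=s\langle\Pi\delta,\Pi u\rangle$,
$$\begin{aligned}R(u^+)-R(u)&=\langle\Pi u,\mathsf C\delta\rangle+\langle\Pi\delta,\mathsf C(u-\Pi u)\rangle+R(\delta)\\&=\langle u^+,\mathsf C\delta\rangle+O(W\|\delta\|+\|\delta\|^2).\end{aligned} \tag{6}$$

Set $E_1=V+R(u)-s\langle\bar u,m\rangle+\frac s2\|m\|^2$. Add (5), (6) and $s$ times (4). The leftover term $s\alpha\langle\bar u,m-m^+\rangle$ is $O(\mathcal E)$ by (3), so
$$E_1^+-E_1\le-\tfrac s2\|\bar u\|^2-\tfrac{s\alpha}2\|m\|^2+s\langle p,e\rangle-\frac{\|\delta\|^2}{2\ell}+O\big(\mathcal E+(W+\|\delta\|)(r+\|\delta\|)\big).$$
By Young's inequality, the product term is at most $\frac s4\|\bar u\|^2+O(W^2+\|\delta\|^2+\mathcal E)$. For small $\ell$, the $O(\|\delta\|^2)$ part is absorbed by $-\|\delta\|^2/(2\ell)$.

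It remains to control $W$. Let $G_j=\nabla F(x+jsp)$ and $Q=\langle G_2-G_0,p\rangle$. Since $\tau_k\le2s\le1$, cocoercivity and monotonicity give
$$\operatorname{avg}_i\|\nabla F_i(x+\tau_kp)-\nabla F_i(x)\|^2\le\ell Q.$$
The array $u$ differs from the array $\nabla F_i(x+\tau_kp)$ by at most $\ell\|u\|$ in norm. Hence $W^2\lesssim\ell Q+\ell^3H$. For an absolute constant $C_1$ we obtain
$$E_1^+-E_1\le-\tfrac s4\|\bar u\|^2-\tfrac{s\alpha}2\|m\|^2+s\langle p,e\rangle+C_1\ell Q+O(\mathcal E).$$

Finally, $Q$ also nearly telescopes. Let $P=\langle G_0+G_1,p\rangle$. We have $x^+=x+sp+O(r)$ and $p^+=p+O(r)$. Moreover, $\|G_j\|\le\|\bar u\|+O(\ell\sqrt H)$ by (3). Thus
$$P^+=\langle G_1+G_2+O(\ell r),\,p+O(r)\rangle=P+Q+O(r^2+\ell^2H).$$
Take $E=E_1-C_1\ell P$ and $\phi=sp$. This cancels $C_1\ell Q$ at a cost of $O(\ell\|\bar u\|^2+\mathcal E)$, and the first part of this cost is absorbed by $-\frac s4\|\bar u\|^2$. The stated size of $E$ follows from (3).

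**Model averaging ($s=1$).** Extend each reference path by $y_{i,K}=x^+$ and $u_{i,K}=\nabla F_i(x^+)$. Its increments are $(p-u_{i,k})/K$, plus $\bar u_i-\bar u+e$ in the last step. Put
$$J=\sum_{k\in[K]}\operatorname{avg}_i\|u_{i,k+1}-u_{i,k}\|^2,\qquad D^2=\max_{j,k\le K}\operatorname{avg}_i\|u_{i,j}-u_{i,k}\|^2.$$
Then $D^2\le KJ$ and $D\lesssim\ell(\sqrt H+\|e\|)$. Summing (2) along the paths gives
$$\begin{aligned}F(x^+)-F(x)\le{}&\langle\bar u,p\rangle+\tfrac1K\langle\nabla F(x^+)-\nabla F(x),p\rangle-\langle\nabla F(x^+),\bar u-e\rangle\\&+\operatorname{avg}_{i,k}\langle u_{i,K}-u_{i,k+1},u_{i,k}\rangle-\frac J{2\ell}.\end{aligned}$$
Take $E=F(x)-\frac1K\langle\nabla F(x),m\rangle+\frac12\|m\|^2$ and $\phi=p-\bar u/K$. Adding (4) and using $\|\nabla F(x^+)-\bar u\|\le D$,
$$E^+-E\le-\big(\tfrac12-\tfrac1K\big)\|\bar u\|^2-\tfrac\alpha2\|m\|^2+\langle\phi,e\rangle+2D\|u\|+D\|e\|-\frac J{2\ell}+O(\mathcal E).$$
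The first term is nonpositive because $K\ge2$. Also $D\|e\|=O(\mathcal E)$, and $2D\|u\|-J/(2\ell)\le2K\ell\|u\|^2=O(\mathcal E)$. ∎

*Proof of Theorem 1.* We add the standard cross term $Z=\frac\alpha{2s}\|x\|^2+\langle x,p\rangle$. Direct expansion gives
$$Z^+-Z=\langle x,e-\bar u\rangle+s(1-\alpha/2)\|m^+\|^2 .$$
By convexity and (3),
$$\langle x,\bar u\rangle=\langle y,u\rangle-\langle y-x,u\rangle\ge V-O(\sqrt\ell H)\ge F(x)-O(\sqrt\ell H).$$
Also $\|m^+\|^2\le2\|m\|^2+O(\ell H+\|e\|^2)$. Hence $\Phi=E+\frac\alpha8Z$ satisfies
$$\Phi^+-\Phi\le-\tfrac\alpha8F(x)-\tfrac{s\alpha}4\|m\|^2+\langle\phi+\tfrac\alpha8x,e\rangle+O(\mathcal E).$$

Strong convexity gives $\alpha^2\|x\|^2\le2F(x)$. Therefore
$$0\le\tfrac{\alpha^2}{16s}\|x\|^2\le\tfrac12F(x),\qquad \tfrac\alpha8|\langle x,p\rangle|\le\tfrac18F(x)+\tfrac1{16}\|m\|^2.$$
It follows that $H/20\le\Phi\le2H$ and $\|\phi+\frac\alpha8x\|\lesssim\sqrt H$. By Lemma 4,
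$$\mathbb E\Phi^+-\Phi\le-\tfrac\alpha{16}H+O\big((\theta+\alpha\sqrt\ell+q\ell)H+\ell\gamma\Gamma\sqrt H+\gamma^2\Sigma^2+\ell^2\gamma^2\Gamma^2\big).$$

Since $\ell=\alpha^2\kappa$, the condition on $\alpha$ gives $\theta+\alpha\sqrt\ell+q\ell\le3c\alpha$. For small $c$, Young's inequality yields
$$\mathbb E\Phi^+\le(1-\alpha/64)\Phi+O(\gamma^2\Sigma^2+\ell^2\gamma^2\Gamma^2/\alpha).$$
Unroll this recursion from $m=0$, divide by $\gamma$, and substitute $\gamma=\alpha^2/\mu$ and $\ell=\alpha^2\kappa$. ∎

### A.3 Proof of Theorem 2

Assume $\rho<1$, since otherwise there is nothing to prove. We describe problems through the scaled losses $\gamma f_i$. Note that $\ell\le2K$, and put
$$\lambda=\min(\ell,1),\qquad\Lambda=s\lambda .$$
As $\mathcal T\ge1$, we may assume that $\kappa$ exceeds any given absolute constant.

Consider a client with scaled loss $\frac\varkappa2\|\cdot\|^2$, where $0<\varkappa\le K$. By (1), its mean scaled gradient over a round is $Gx+Mp$, where
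$$G=1-(1-\varkappa/K)^K,\qquad M=1-\frac1K\sum_{k\in[K]}(1-\varkappa/K)^k .$$
These satisfy $0\le M\le G\le\min(\varkappa,1)$ and $G\ge1-e^{-\varkappa}$.

**Lemma 6.** *We have $\Lambda\le12$ and*
$$1-\rho\lesssim\min\Big\{\sqrt{\Lambda/\kappa},\ \frac{\Lambda}{\alpha\kappa},\ \frac S\kappa\Big\}.$$

*Proof.* Work in one dimension. Give a fraction $\varphi$ of the clients the curvature $\varkappa=\ell/2$, so that $\lambda/3\le G\le\lambda$. Give the others the zero loss. Let $\varphi_t$ be the fraction of sampled clients that have the quadratic loss, and put
$$a=\varphi sG,\qquad b=\beta(1-\varphi M),\qquad Y_t=sGx_t+\beta M(x_t-x_{t-1}).$$
With $x_{-1}=x_0\ne0$, the iterates satisfy
$$x_{t+1}=(1+b-a)x_t-bx_{t-1}-(\varphi_t-\varphi)Y_t .$$

The characteristic roots satisfy $r_1r_2=b$ and $(1-r_1)(1-r_2)=a$. Neither root equals $1$, so every nonzero root appears in $\mathbb Ex_t$, and therefore $|r_j|\le\rho$. One root has modulus at most $\sqrt b\le(1+b)/2$. Hence
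$$a\le4,\qquad(1-\rho)^2\le a,\qquad(1-\rho)(1-b)\le2a. \tag{7}$$

Taking $\varphi=1$ gives $\Lambda\le12$. Now take $\varphi=1/\lfloor\kappa/2\rfloor$ and $N=S/\varphi$. The average curvature is then at least $\nu$. Since $1-b\ge\alpha$, (7) gives the first two bounds on $1-\rho$.

For the third bound we use the classical renewal argument for multiplicative noise. Let $k_t$ be the impulse response of the noiseless recursion, and put $k'_t=sGk_t+\beta M(k_t-k_{t-1})$. Since $\sum k_t(k_t-k_{t-1})\ge0$, the variance formula for an AR(2) process gives
$$\sum_t k_t'^2\ge s^2G^2\sum_tk_t^2=\frac{s^2G^2(1+b)}{(1-b)a(2+2b-a)}\ge\frac{sG}{2\varphi(1-b)} .$$
The noise terms are martingale differences, so
$$\sum_t\mathbb EY_t^2=\sum_t(\mathbb EY_t)^2+\operatorname{Var}(\varphi_0)\sum_tk_t'^2\sum_t\mathbb EY_t^2 .$$
The left side is finite and $Y_0\neq0$, so $\operatorname{Var}(\varphi_0)\sum k_t'^2<1$. As $\operatorname{Var}(\varphi_0)=q\varphi(1-\varphi)\ge\varphi/(4S)$, we obtain $sG<8S(1-b)$. Then (7) gives $1-\rho\le16\varphi S$. ∎

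If $S$ is bounded, Lemma 6 gives $\mathcal T\gtrsim\kappa$, which implies every claim. So we may assume that $S$ is large too.

**The cycle equation.** Take $N=S$ and work in $\mathbb C\times\mathbb R^2$, viewing $\mathbb C$ as a real plane. Redefine
$$\varphi=\lceil4S/\kappa\rceil/S\le4/\kappa+1/S.$$
A fraction $\varphi$ of the clients, the *anchors*, have the quadratic loss with curvature $\varkappa=2\nu/\varphi\le\ell/2$. They make the average loss $2\nu$-strongly convex, and their coefficient $G$ satisfies
$$\varphi G\le\min(2\nu,\varphi\lambda). \tag{8}$$

We design the other clients so that the server rotates through the points $(\zeta^t,0)$. Here $\zeta=e^{\mathrm i\omega}$ and $2\pi/\omega$ is an integer. In the round that starts at $1$, with previous iterate $\bar\zeta$,
$$p=\beta(1-\bar\zeta)/s,\qquad0\le\operatorname{Re}p\le\omega^2/s,\qquad0\le\operatorname{Im}p\le\omega/s.$$
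By (1), this round ends at $\zeta$ exactly when the mean planar gradient of the other clients is
$$u_*=\frac1{1-\varphi}\Big[\frac{(2-\alpha)(1-\cos\omega)-\mathrm i\alpha\sin\omega}{s}-\varphi G-\varphi Mp\Big].$$

Let $\varepsilon>0$ be small, let $\omega=O(\varepsilon)$, and put $g=\omega^2/(s(1-\varphi))$. If
$$\alpha\le\varepsilon\omega^2\quad\text{and}\quad\varphi G\le\varepsilon\omega^2\min(1,1/s), \tag{9}$$
then
$$\operatorname{Re}u_*=g(1+O(\varepsilon)),\qquad\operatorname{Im}u_*=O(\varepsilon\omega g). \tag{10}$$

The next lemma turns a list of planar gradients into client losses. The right side of (11) is the slack that heterogeneity provides.

**Lemma 7.** *Let $h_0,\dots,h_{K-1}\in\mathbb C$ have mean $u_*$, and put*
$$w_k=1+\tau_kp-\frac1K\sum_{j<k}h_j-\frac{h_k}\lambda.$$
*Suppose there are $B\ge0$ and real numbers $\psi_k$ with $0\le\psi_k\le\langle h_k,w_k\rangle-B$ such that*
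$$\max_t\langle\zeta^th_j,w_k\rangle-\langle h_j,w_j\rangle+\psi_j-\psi_k\le\frac{\lambda^2B}{64}(\tau_j-\tau_k)^2\quad\text{for all }j,k\in[K]. \tag{11}$$
*Then FedCM fails to converge on an admissible problem, contradicting $\rho<1$.*

*Proof.* We first define the transverse motion. Let
$$r=\sqrt{2B/\lambda},\qquad a_k=r\Big(1-\frac\lambda{2K}\Big)^k-r,\qquad b_k=\frac\lambda2(a_k+r),\qquad\tilde a_k=a_k-\frac{b_k}\lambda=\frac{a_k-r}2 .$$
Then $a_0=0$ and $a_{k+1}=a_k-b_k/K$. Moreover, $b_k$ is the derivative of $U(a)=\frac\lambda2(a+r)^2$ at $\tilde a_k$. Since $b_k\ge\lambda r/4$,
$$\tfrac\lambda2(\tilde a_j-\tilde a_k)^2\ge\tfrac{\lambda^2B}{64}(\tau_j-\tau_k)^2. \tag{12}$$

On $\mathbb C\times\mathbb R$ define the affine functions
$$A_{t,k}(y,a)=\langle\zeta^th_k,y\rangle-\langle h_k,w_k\rangle+\psi_k+U(\tilde a_k)+b_k(a-\tilde a_k),$$
and let $A=\max\{0,\max_{t,k}A_{t,k}\}$. We have $A_{t,k}(0,0)\le-B+U(0)=0$, so the origin minimizes $A$.

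At $(w_k,\tilde a_k)$ the piece $A_{0,k}$ is nonnegative. At the same point, $A_{t,j}-A_{0,k}$ is at most the left side of (11) minus the left side of (12), which is nonpositive. Thus $(h_k,b_k)\in\partial A(w_k,\tilde a_k)$.

Let $A_\lambda(z)=\min_{z'}\{A(z')+\frac\lambda2\|z-z'\|^2\}$ be the Moreau envelope. It is convex, $\lambda$-smooth, minimized at the origin, and invariant under $y\mapsto\zeta y$. Its gradient at $(w_k+h_k/\lambda,\,a_k)$ is $(h_k,b_k)$.

Assign to the non-anchor clients unit vectors $\mathbf e_i\in\mathbb R^2$ that sum to zero. Give client $i$ the loss $A_\lambda(y,\langle\mathbf a,\mathbf e_i\rangle)$. In the round that starts at $(1,0)$, its $k$-th iterate is $(w_k+h_k/\lambda,\,a_k\mathbf e_i)$. The transverse displacements cancel in the average, so the round ends at $(\zeta,0)$. By rotation invariance, the server cycles forever.

It remains to enter the cycle from $\Delta_0=0$. Add a coordinate $\xi$, in which every client has the loss $\frac{\varkappa'}2\xi^2$ with $\varkappa'\in(2\nu,\ell/2)$. Started from $\xi=1$, its value at step $k$ of round $t$ is a polynomial of degree exactly $Kt+k$ in $\varkappa'$. For all but countably many $\varkappa'$, these values are therefore distinct. They tend to zero because $\rho<1$.

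Hence the positive value at $(t,k)=(0,K-1)$ is isolated. Choose a smooth compactly supported function $\chi_1$ that equals $1$ near this value and vanishes near $0$ and near all the other values. Let $\chi_2$ be smooth, compactly supported, and equal to $1$ on the unit ball of $\mathbb C\times\mathbb R^2$. Add to one anchor the term
$$\chi_1(\xi/R)\,\chi_2(z/R)\,\langle v,z\rangle,\qquad z\in\mathbb C\times\mathbb R^2,$$
and start from $z=(\bar\zeta,0)$, $\xi=R$.

For large $R$, this term adds $v$ to that anchor's last gradient in round $0$ and changes no other gradient query. Choose $v$, which does not depend on $R$, so that round $0$ ends at $z=(1,0)$. The added term has Hessian $O(1/R)$ as $R\to\infty$ and vanishes near the origin. For large $R$ the problem is therefore admissible, and the iterates satisfy $\|z\|=1$ forever. ∎

*Proof of Theorem 2.* In each of three cases we choose $\omega$ and show that (9) implies the hypotheses of Lemma 7. Hence (9) must fail. Below, $\omega\asymp X$ means that $\omega\in[X/2,X]$ and $2\pi/\omega$ is an integer.

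We use two facts. First, $\max_t\langle\zeta^th,w\rangle=\langle h,w\rangle$ whenever the angle between $h$ and $w$ is at most $\omega/2$. Second, by Lemma 6,
$$\alpha\gtrsim\Lambda^j\quad\Longrightarrow\quad1-\rho\lesssim\min\{\sqrt{\Lambda/\kappa},\ \Lambda^{1-j}/\kappa\}\le\kappa^{-j/(2j-1)}. \tag{13}$$
If instead $\varphi G\gtrsim_K\Lambda^j$, then (8) and $\nu\le2K/\kappa$ give $\Lambda\lesssim_K\kappa^{-1/j}$. The conclusion of (13) then holds with a constant depending on $K$.

**Case A: $s\ge4$.** Take $\omega\asymp\varepsilon\sqrt\Lambda$, so that $g\asymp\varepsilon^2\lambda$. Let $h_k=u_*$, $\psi_k=\langle u_*,w_k\rangle$ and $B=0$. By (10), the angle between $h_j$ and $w_k$ is at most $\omega/4+O(\varepsilon\omega)$. Hence $\psi_k\geq0$ and the left side of (11) is zero.

The second inequality in (9) holds by (8), because $\varphi$ is small. So the first one fails, which means $\alpha\gtrsim\Lambda$. Now (13) proves part 3.

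**Case B: $s=1$.** Take $\omega\asymp\varepsilon\lambda$, with $\varepsilon$ small in terms of $K$. Let
$$h_k=u_*+\mathrm ig\omega(\tau_k-\bar\tau),\qquad\psi_k=0,\qquad B=g/2.$$
Then $w_k=1-u_*/\lambda+\mathrm i\tau_k\omega+O(\omega^2)$. Therefore $\langle h_k,w_k\rangle\ge B$, and
$$\arg w_k-\arg h_k=(\bar\tau+O(\varepsilon))\omega,\qquad|w_k|=|w_j|+O(\omega^2).$$
Since $\bar\tau<1/2$, (11) holds for $j=k$. For $j\ne k$, its left side is at most
$$|h_j|\big(|w_k|-|w_j|\cos(\omega/2)\big)=O(\varepsilon^2\lambda^2g),$$
while its right side is at least $\lambda^2g/(128K^2)$. So (11) holds, and $\max(\alpha,\varphi G)\gtrsim_K\Lambda^2$. Part 2 follows from (13) with $j=2$.

**Case C: $s\le4$.** We concentrate the planar gradient on the early local steps. Let
$$n=\lceil sK/4\rceil,\quad\vartheta=n/K,\quad\chi_k=(1-k/n)_+,\quad\omega\asymp\varepsilon\vartheta^2\Lambda^{3/2},\quad\varpi=\varepsilon\omega^2 .$$
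Then $g\asymp\varepsilon^2\vartheta^4s^2\lambda^3$ and $\varpi\asymp\varepsilon sg$, so
$$\frac{g^2}{\lambda\vartheta^4}+\frac{g^2}{s\vartheta}=O(\varepsilon\lambda^2\varpi). \tag{14}$$
Set
$$h_k=\chi_kh+\varpi(1+\tau_kp),$$
where $h\in\mathbb C$ is chosen to make the mean equal to $u_*$. The mean of $\chi_k$ lies in $[\vartheta/2,\vartheta]$. So (10) gives $|h|\asymp g/\vartheta$ and $\arg h=O(\varepsilon\omega)$.

Write $O_\omega(X)$ for a complex number with real part $O(X)$ and imaginary part $O(\omega X)$. Its inner product with $p$ is $O(gX)$. From the definitions,
$$\begin{aligned}h_k&=O_\omega(g/\vartheta),&K(h_{k+1}-h_k)&=O_\omega(g/\vartheta^2),\\ w_k&=1+\tau_kp+O_\omega\big(g/(\lambda\vartheta)\big),&K(w_{k+1}-w_k)&=p+O_\omega\big(g/(\lambda\vartheta^2)\big).\end{aligned} \tag{15}$$
In particular,
$$|w_k|=1+O(\varepsilon),\qquad|w_k-w_j|\lesssim\frac\omega s|\tau_k-\tau_j|,\qquad\arg w_k=\arg(1+\tau_kp)+O(\varepsilon\omega).$$

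For $k\ge n$ we have $\arg h_k=\arg(1+\tau_kp)$. For $k<n$ we have $\tau_k<s/4$, so $\arg(1+\tau_kp)\in[0,\omega/4]$, and $\arg h_k$ lies between this angle and $\arg h$. In both cases
$$|\arg w_k-\arg h_k|\le\omega/3. \tag{16}$$

Let $B=\varpi/4$ and $\psi_k=\varpi/4+\sum_{j<k}\langle h_j,w_{j+1}-w_j\rangle$. By (14) and (15), $\psi_k=\varpi/4+O(\varepsilon\varpi)$. Since $|h_k|\ge\varpi$, (16) gives $\langle h_k,w_k\rangle\ge3\varpi/4$. Hence $0\le\psi_k\le\langle h_k,w_k\rangle-B$.

To verify (11), split its left side as
$$\big[\langle h_j,w_k-w_j\rangle+\psi_j-\psi_k\big]+\big[\max_t\langle\zeta^th_j,w_k\rangle-\langle h_j,w_k\rangle\big].$$

The first bracket is a signed sum of at most $(k-j)^2$ terms of the form $\langle h_{l+1}-h_l,\,w_{l'+1}-w_{l'}\rangle$. By (15), it is $O(g^2/(\lambda\vartheta^4))\,(\tau_j-\tau_k)^2$.

The second bracket vanishes unless the angle $\Theta$ between $h_j$ and $w_k$ exceeds $\omega/2$. In that event, (16) gives
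$$\Theta\le3|\arg w_k-\arg w_j|\lesssim(\omega/s)|\tau_j-\tau_k|.$$
So the second bracket is at most $|h_j||w_k|\Theta^2/2=O(g^2/(s\vartheta))\,(\tau_j-\tau_k)^2$.

By (14), (11) holds for a small absolute constant $\varepsilon$. We conclude that
$$\max(\alpha,\varphi G)\gtrsim\vartheta^4\Lambda^3. \tag{17}$$

Since $\vartheta\ge1/K$, (17) and (13) with $j=3$ give $\mathcal T\gtrsim_K\kappa^{3/5}$. Together with Case A and Lemma 6, this proves part 1.

For part 4, Case A and the bound $\mathcal T\gtrsim\kappa/S$ let us assume $s\le4$ and $S\ge\kappa^{7/15}$. Since $\vartheta\ge s/4\ge\Lambda/4$, (17) gives $\max(\alpha,\varphi G)\gtrsim\Lambda^7$. There are two possibilities.

- If $\alpha\gtrsim\Lambda^7$, then (13) gives $\mathcal T\gtrsim\kappa^{7/13}\ge\kappa^{8/15}$.
- Otherwise $\Lambda^7\lesssim\varphi\lesssim\kappa^{-7/15}$, and Lemma 6 gives $\mathcal T\gtrsim\sqrt{\kappa/\Lambda}\gtrsim\kappa^{8/15}$. ∎

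**Remark 8 (Server momentum).** Deleting $p$ from the local update in (1), while keeping it in $m^+$, gives FedAvg with heavy-ball server momentum. Lemmas 6 and 7 then hold with the same proofs, with $M=0$ and without the term $\tau_kp$ in $w_k$. Because $M=0$, (10) only requires $\alpha\le\varepsilon\omega^2$ and $\varphi G\le\varepsilon\omega^2/s$. The angles in Case A are now $O(\varepsilon\omega)$ for every $s>0$. Hence $\mathcal T\gtrsim\kappa$ for every server step.
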